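# Discrete Approximation of Expected Residual Minimization Problems without the $R_0$ Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies discrete approximations of the expected residual minimization (ERM) problem for the stochastic linear complementarity problem, defined by the "min" function or the Fischer–Burmeister function. We assume neither an $R_0$ condition nor the existence of a minimizer. For arbitrary square integrable data, we prove that the optimal values converge almost surely under Monte Carlo sampling, and in probability under randomized quasi-Monte Carlo sampling. For deterministic quasi-Monte Carlo rules and continuous data on a cube, convergence holds if the coefficient matrix is analytic, and can fail if it is only infinitely differentiable. Furthermore, suppose that the data are polynomials of degree at most $d$ and the density is bounded by a multiple of a log-concave density. Then the Monte Carlo error with $N$ observations is $O(N^{-1/(2d+1)})$ up to logarithmic factors, in every dimension. No larger exponent is valid for this whole class. In particular, the critical exponent for affine data is $1/3$.

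**Key words.** Stochastic linear complementarity problem, expected residual minimization, quasi-Monte Carlo method, noncoercive problem, rate of convergence.

**AMS subject classifications.** 90C33, 90C15, 65C05

## 1 Introduction

Let $P$ be a Borel probability measure on $\Omega\subseteq R^m$, and let $M(\omega)\in R^{n\times n}$ and $q(\omega)\in R^n$ be Borel measurable and square integrable. The stochastic linear complementarity problem (SLCP) asks for a vector $x$ with

$$F(x,\omega):=M(\omega)x+q(\omega)\ge0,\quad x\ge0,\quad x^TF(x,\omega)=0. \tag{1.1}$$

Since one vector can seldom serve all realizations, Chen and Fukushima [5] replaced (1.1) by the *expected residual minimization* (ERM) problem

$$f^*:=\inf_{x\ge0}f(x),\qquad f(x):=\int_\Omega\|\Phi(x,\omega)\|^2\,dP(\omega). \tag{1.2}$$

Here $\Phi_i(x,\omega)=\phi(x_i,F_i(x,\omega))$, and $\phi$ is either the "min" function $\min(a,b)$ or the Fischer–Burmeister (FB) function $a+b-\sqrt{a^2+b^2}$.

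In computation, $P$ is replaced by a measure $P_k$, and one solves

$$f_k^*:=\inf_{x\ge0}f^{(k)}(x),\qquad f^{(k)}(x):=\int_\Omega\|\Phi(x,\omega)\|^2\,dP_k(\omega). \tag{1.3}$$

The Monte Carlo method takes the empirical measure of independent observations from $P$. If $P$ has a density $\rho$ on $[0,1]^m$, a quasi-Monte Carlo method takes

$$P_k(A)=\frac1{N_k}\sum_{\ell:\ \omega^\ell\in A}\rho(\omega^\ell), \tag{1.4}$$

where the discrepancy of the nodes $\omega^1,\dots,\omega^{N_k}$ tends to zero. We write $S$ and $S_k$ for the solution sets of (1.2) and (1.3).

The main theorem of Chen and Fukushima [5, Theorem 2.2] concerns (1.4) with continuous $M$, $q$ and $\rho$. It assumes that $M(\bar\omega)$ is an $R_0$ matrix at some point with $\rho(\bar\omega)>0$. It concludes that $S_k$ is eventually nonempty and bounded, and that accumulation points of discrete solutions belong to $S$.

Fang, Chen and Fukushima [8] called $M(\cdot)$ a *stochastic $R_0$ matrix* if

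$$x\ge0,\quad M(\omega)x\ge0,\quad x^TM(\omega)x=0\ \text{ a.s.}\quad\Longrightarrow\quad x=0.$$

They proved that this weaker property is equivalent to $S$ being nonempty and bounded for every $q$. Other existence conditions appear in [6, 18].

The standard theory of sample average approximation gives errors of order about $N^{-1/2}$, but relies on a compact feasible set or an integrable envelope [1, 9, 11, 16]. Telgarsky, Dudík and Schapire [17] obtained bounds without compactness for convex classification losses. The residual in (1.2) is in general nonconvex and noncoercive, and has no integrable envelope.

In this paper, we remove the $R_0$ condition and determine what its removal costs. There are three main results, each valid for both choices of $\phi$.

* We have $f_k^*\to f^*$ for all square integrable data, almost surely for the Monte Carlo method and in probability for randomized quasi-Monte Carlo methods. In the deterministic setting of [5], it suffices that $M$ be analytic or stochastic $R_0$. In the almost sure and deterministic cases, we also characterize when all approximate solutions stay bounded (Theorems 2.1 and 2.2).
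* If $M$ and $q$ are polynomials of degree at most $d$, and the density is bounded by a multiple of a log-concave density, then the Monte Carlo error is almost surely $O(N^{-1/(2d+1)}\log^2N)$. This follows from a deterministic estimate for general approximating measures (Theorem 3.1 and Corollary 3.1).
* For every larger exponent, there is a problem in this class, of suitable dimension, on which both the Monte Carlo method and the Halton sequence fail to achieve it (Theorem 4.1).

The next example shows that deterministic rules need some hypothesis on $M$ beyond smoothness.

**Example 1.** Let $\rho\equiv1$, and fix any sequence of rules (1.4). The nodes form a countable set, so they lie in an open set $O\subset R^m$ of volume less than $1/2$. Take a $C^\infty$ function $u\ge0$ that is positive exactly on $O$, and put

$$n=2,\qquad F_1(x,\omega)=0,\qquad F_2(x,\omega)=u(\omega)x_1-1.$$

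Choosing $x_2=0$ and $x_1$ large gives $f_k^*=0$ for every $k$. However, $F_2=-1$ outside $O$, and hence $f^*\ge1/2$.

Section 2 proves convergence of optimal values and solutions. Section 3 establishes the error bound and applies it to polynomial data. Section 4 constructs problems showing that the exponent is sharp, and Section 5 discusses the scope of the results.

## 2 Convergence of optimal values and solutions

Put $W(\omega):=1+\|M(\omega)\|+\|q(\omega)\|$, so that $|F_i(x,\omega)|\le(1+\|x\|)W(\omega)$. We allow $P_k$ to be any finite Borel measure with $W\in L^2(P_k)$. The norms of $L^2(P)$ and $L^2(P_k)$ are denoted by $\|\cdot\|_P$ and $\|\cdot\|_{P_k}$. For functions of $\omega$, both $\mathbf E$ and "a.s." refer to $P$. We write $b_\pm=\max(\pm b,0)$ and $a\wedge b=\min(a,b)$, and read a quotient with zero denominator as $+\infty$.

Both functions $\phi$ are nondecreasing in each argument. They extend continuously to $[0,\infty]\times[-\infty,\infty]$ by

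$$\phi(\infty,b)=b,\qquad\phi(a,\infty)=a,\qquad\phi(a,-\infty)=-\infty.$$

For $a\ge0$ and $b\in R$, they satisfy

$$b_-\le|\phi(a,b)|\le\min(2|b|,\ a+2b_-), \tag{2.1}$$

$$a^2-\phi(a,b)^2\le a^2\Big(1\wedge\frac a{|b|}\Big)^\beta,\qquad b^2-\phi(a,b)^2\le b^2\Big(1\wedge\frac{|b|}a\Big)^\beta. \tag{2.2}$$

In (2.2), $\beta$ may be any positive number for the "min" function, and any number in $(0,1]$ for the FB function.

To see (2.2), note that the first inequality is trivial for $|b|\le a$ and follows from (2.1) for $b<-a$. For $b>a$, the "min" function equals $a$, and the FB function is at least $a-a^2/(2b)$. The second inequality follows by symmetry for $b>0$, and from (2.1) for $b\le0$.

By (2.1) and dominated convergence, $f$ and $f^{(k)}$ are finite and continuous on $R^n_+$.

We describe unbounded sequences by the following decomposition, which underlies the astral space of Dudík, Schapire and Telgarsky [7].

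**Lemma 2.1** *Every sequence in $R^n$ has a subsequence of the form*

$$x^k=z^k+\sum_{j=1}^rt_j^kv^j, \tag{2.3}$$

*where $0\le r\le n$, the vectors $v^j$ are orthonormal, $z^k\to z\in R^n$, $t_j^k\to\infty$ for all $j$, and $t_{j+1}^k/t_j^k\to0$ for $j<r$.*

**Proof:** If there is a bounded subsequence, take $r=0$. Otherwise, pass to a subsequence with $x^k/\|x^k\|\to v^1$, and put $t_1^k=(v^1)^Tx^k$. The vectors $x^k-t_1^kv^1$ are orthogonal to $v^1$ and have norm $o(t_1^k)$. Repeat the argument for them in the orthogonal complement of $v^1$. ∎

We call $\xi=(v^1,\dots,v^r;z)$, with orthonormal $v^j$ and any $z\in R^n$, a *generalized point*, and express (2.3) by writing $x^k\to\xi$. When $r=0$, we identify $\xi$ with $z$.

For $c\in R^n$, let $c^T\xi=c^Tz$ if all $c^Tv^j$ vanish. Otherwise, let $c^T\xi=\pm\infty$, with the sign of the first nonzero $c^Tv^j$. This defines the coordinates $\xi_i$ and the values $F_i(\xi,\omega)$. If $x^k\to\xi$, then $x_i^k\to\xi_i$ and $F_i(x^k,\omega)\to F_i(\xi,\omega)$ for every $\omega$.

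We say that $\xi$ is *feasible* if all $\xi_i\ge0$. In that case, the formulas in (1.2) and (1.3) define $f(\xi)$ and $f^{(k)}(\xi)$ in $[0,\infty]$. Finally, let

$$f^\infty:=\liminf_{x\ge0,\ \|x\|\to\infty}f(x)\ \ge\ f^*.$$

The next lemma shows that admitting generalized points does not lower the optimal value.

**Lemma 2.2** *Let $\xi$ be feasible. Then $f(\xi)\ge f^*$ and $f^{(k)}(\xi)\ge f_k^*$. If $r\ge1$, then $f(\xi)\ge f^\infty$. If $f(\xi)<\infty$, then*

$$f(\xi)=\lim_{t_r\to\infty}\cdots\lim_{t_1\to\infty}f\Big(z+\sum_{j=1}^rt_jv^j\Big). \tag{2.4}$$

*Moreover, some feasible generalized point has value $f^*$.*

**Proof:** We may assume $r\ge1$ and $f(\xi)<\infty$. Put $\xi^t=(v^1,\dots,v^{r-1};z+tv^r)$. This point is feasible for large $t>0$, and $\Phi(\xi^t,\omega)\to\Phi(\xi,\omega)$ for every $\omega$ as $t\to\infty$. We find a dominating function for each row.

If $\xi_i=\infty$, finiteness of $f(\xi)$ forces $F_i(\xi,\omega)$ to be finite a.s. Hence $(Mv^j)_i=0$ a.s. for all $j$, and (2.1) gives

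$$|\Phi_i(\xi^t,\omega)|\le2|F_i(z,\omega)|\quad\text{a.s.}$$

If $\xi_i<\infty$, then $\xi_i^t=z_i$. Since $F_i(\xi,\omega)>-\infty$ a.s., the first nonzero number among the $(M(\omega)v^j)_i$, if there is one, is a.s. positive. Thus $F_i(\xi^t,\omega)\ge F_i(z,\omega)$ a.s., and (2.1) gives

$$|\Phi_i(\xi^t,\omega)|\le z_i+2|F_i(z,\omega)|\quad\text{a.s.}$$

Dominated convergence yields $f(\xi^t)\to f(\xi)$. Induction on $r$ now proves (2.4) and $f(\xi)\ge f^\infty\ge f^*$. The same argument applies to $P_k$.

For the last assertion, apply Lemma 2.1 to a minimizing sequence of $f$. By Fatou's lemma, its limit has value at most $f^*$. ∎

We next measure the quality of $P_k$. Let $\mathcal A$ consist of the sets $\{\omega\mid F_i(x,\omega)\in J\}$, where $1\le i\le n$, $x\in R^n$, and $J$ is an interval or the complement of an interval. Define

$$\eta_k:=\sup_{A\in\mathcal A}\Big(\sqrt{P_k(A)}-\sqrt{P(A)}\Big)^2\ \le\ \sup_{A\in\mathcal A}|P_k(A)-P(A)|, \tag{2.5}$$

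$$\varepsilon_k:=\inf_{L\ge1}\Big\{L\sqrt{\eta_k}+\|(W-L)_+\|_P+\|(W-L)_+\|_{P_k}\Big\}. \tag{2.6}$$

The quantity $\eta_k$ is a variant of the error of a sensitive approximation [3]. For bounded data, $\varepsilon_k=O(\sqrt{\eta_k})$.

Call a function $h\ge0$ *admissible* if $\{h>s\}\in\mathcal A$ for all $s\ge0$. Nonnegative constants are admissible. By monotonicity of $\phi$, so is $|\phi(a,F_i(x,\cdot))|$ for $a\in[0,\infty]$. If $h$ is admissible, so is $u(h)$ for every continuous nondecreasing $u$ with $u(0)=0$.

**Lemma 2.3** *Let $h$ be admissible. For every $T>0$,*

$$\big|\,\|h\wedge T\|_P-\|h\wedge T\|_{P_k}\big|\le T\sqrt{\eta_k}. \tag{2.7}$$

*If $h\le BW$ holds $P$-a.e. for a constant $B>0$, then $\|h\|_P\le\|h\|_{P_k}+B\varepsilon_k$. The last statement also holds with $P$ and $P_k$ interchanged.*

**Proof:** We have $\|h\wedge T\|_P^2=\int_0^TP(h>s)\,2s\,ds$, and similarly for $P_k$. Hence (2.7) follows from the triangle inequality in $L^2([0,T],2s\,ds)$, applied to $\sqrt{P(h>s)}$ and $\sqrt{P_k(h>s)}$. For the remaining assertions, use $h\le(h\wedge BL)+B(W-L)_+$ and take $T=BL$. ∎

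We shall work under either of the following conditions.

**(A)** $\varepsilon_k\to0$.

**(B)** The set $\Omega$ is compact, $M$ and $q$ are continuous, and $\int g\,dP_k\to\int g\,dP$ for every continuous $g$. In addition, either $M$ is a stochastic $R_0$ matrix, or for all $v\in R^n$ and all $i$ the set $\{\omega\mid(M(\omega)v)_i=0\}$ has a $P$-null boundary relative to $\Omega$.

**Lemma 2.4** *Assume (A) or (B). Then $f^{(k)}(x)\to f(x)$ for every $x\in R^n_+$. If $x^k\ge0$ and $x^k\to\xi$ along a subsequence, then along that subsequence*

$$\liminf f^{(k)}(x^k)\ge f(\xi). \tag{2.8}$$

**Proof:** Pointwise convergence follows from Lemma 2.3 under (A), and from continuity under (B).

Under (A), we have $\eta_k\to0$. By (2.7) and bounded convergence,

$$\liminf\|\Phi_i(x^k,\cdot)\|_{P_k}\ge\big\|\,|\Phi_i(\xi,\cdot)|\wedge T\big\|_P$$

for each $i$ and $T$. Letting $T\to\infty$ gives (2.8).

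Under (B), we use a form of Fatou's lemma for varying measures; compare [15]. Put

$$\psi_k(\omega)=\|\Phi(x^k,\omega)\|^2,\qquad\psi(\omega)=\liminf_{k\to\infty,\ \omega'\to\omega}\psi_k(\omega').$$

The functions

$$u_l(\omega)=l\wedge\inf_{k\ge l,\ \omega'\in\Omega}\big\{\psi_k(\omega')+l\|\omega-\omega'\|\big\}$$

are continuous, satisfy $0\le u_l\le\psi_k$ for $k\ge l$, and increase to a limit that is at least $\psi$. Therefore $\liminf f^{(k)}(x^k)\ge\mathbf E\psi$. If $r=0$, then $\psi=\|\Phi(\xi,\cdot)\|^2$, and we are done. Let $r\ge1$.

Suppose first that the boundaries in (B) are null. For almost every $\omega$, each function $(Mv^j)_i$ that vanishes at $\omega$ also vanishes near $\omega$. At such a point, $F_i(x^k,\omega')\to F_i(\xi,\omega)$ as $k\to\infty$ and $\omega'\to\omega$. Hence $\psi=\|\Phi(\xi,\cdot)\|^2$ a.s., and (2.8) follows.

Suppose instead that $M$ is stochastic $R_0$. Since $v^1\ge0$ and $v^1\ne0$, with positive probability there is an $i$ such that

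$$(M(\omega)v^1)_i<0\qquad\text{or}\qquad\min\big(v_i^1,(M(\omega)v^1)_i\big)>0.$$

At these points, both $\psi(\omega)$ and $\|\Phi(\xi,\omega)\|$ are infinite. Thus both sides of (2.8) are infinite. ∎

A sequence $x^k\ge0$ is called *asymptotically optimal* if $f^{(k)}(x^k)-f_k^*\to0$.

**Theorem 2.1** *Assume (A) or (B).*

1. *We have $f_k^*\to f^*$.*
2. *If a subsequence of an asymptotically optimal sequence converges to a generalized point $\xi$, then $f(\xi)=f^*$. In particular, every accumulation point in $R^n$ belongs to $S$.*
3. *All asymptotically optimal sequences are bounded if and only if $f^*<f^\infty$. In this case, $S$ and the sets $S_k$ for large $k$ are nonempty and lie in a common ball, and $\sup_{x\in S_k}\operatorname{dist}(x,S)\to0$.*

**Proof:** Pointwise convergence gives $\limsup f_k^*\le f^*$. Let $\{x^k\}$ be asymptotically optimal. By Lemma 2.1, each subsequence has a further subsequence converging to a feasible $\xi$. Along any such subsequence, Lemmas 2.2 and 2.4 give

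$$f^*\le f(\xi)\le\liminf f_k^*\le\limsup f_k^*\le f^*.$$

This proves Parts 1 and 2.

Let $f^*<c<f^\infty$. We claim that the sets $\{x\ge0\mid f^{(k)}(x)\le c\}$ lie in a common ball for large $k$. Otherwise, points chosen from them would converge along a subsequence to some $\xi$ with $r\ge1$. Lemmas 2.2 and 2.4 would then give $f^\infty\le f(\xi)\le c$, a contradiction.

By Part 1, these closed level sets are eventually nonempty and eventually contain the terms of any asymptotically optimal sequence. Hence such sequences are bounded, and $S_k\ne\emptyset$ for large $k$. Part 2 gives $S\ne\emptyset$ and the convergence of distances. The set $S$ is bounded because $f^*<f^\infty$.

Conversely, let $f^*=f^\infty$. Choose $y^l\ge0$ with $\|y^l\|\to\infty$ and $f(y^l)\to f^*$. If $l(k)\to\infty$ slowly enough, then $f^{(k)}(y^{l(k)})\to f^*$. By Part 1, the unbounded sequence $\{y^{l(k)}\}$ is asymptotically optimal. ∎

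For random rules, we can verify (A) without any further hypothesis on the data. We use a classical property of half-spaces, essentially due to Ranga Rao [14], and include its proof.

**Lemma 2.5** *Let $\mu$ be a finite Borel measure on a Euclidean space, and let $\tau>0$. There are finitely many pairs of Borel sets $B^-\subseteq B^+$ with $\mu(B^+\setminus B^-)\le\tau$ such that every set $\{y\mid u^Ty>0\}$ lies between the members of some pair.*

**Proof:** We use induction on the dimension. Dimension zero and the vector $u=0$ are trivial. For a unit vector $u_0$, choose $\kappa>0$ such that

$$G=\{y\mid0<|u_0^Ty|\le\kappa\|y\|\}$$

has measure at most $\tau/2$. Let $(B_0^-,B_0^+)$ range over the pairs supplied by induction for the restriction of $\mu$ to $u_0^\perp$, with tolerance $\tau/2$. Put $H=\{y\mid u_0^Ty>\kappa\|y\|\}$.

The pairs $(H\cup B_0^-,\ H\cup G\cup B_0^+)$ serve every $u$ with $\|u-u_0\|<\kappa$. Finitely many such neighborhoods cover the unit sphere. ∎

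**Theorem 2.2** *Let $M$ and $q$ be arbitrary square integrable data.*

1. *For the Monte Carlo method with sample size tending to infinity, (A) and all conclusions of Theorem 2.1 hold with probability one.*
2. *Let $P$ have a density $\rho$ on $[0,1]^m$. Suppose that each node in (1.4) is a uniformly distributed random point, and that the discrepancy tends to zero in probability. Then $f_k^*\to f^*$ in probability.*

**Proof:** Apply Lemma 2.5, with $\tau=1,1/2,1/3,\dots$, to the distribution of $(M_{i1},\dots,M_{in},q_i,1)$ for each $i$. Let $\mathcal G$ consist of the indicators of the preimages of all resulting sets, the constant $1$, and the functions $(W-L)_+^2$ for positive integers $L$. This is a countable subset of $L^1(P)$.

Suppose that $\int g\,dP_k\to\int g\,dP$ for all $g\in\mathcal G$. Then $P_k\to P$ uniformly over the sets $\{F_i(x,\cdot)>s\}$ and $\{F_i(x,\cdot)<s\}$. Taking complements and disjoint unions of two sets gives uniform convergence over $\mathcal A$. Hence $\eta_k\to0$, and $\limsup\varepsilon_k\le2\|(W-L)_+\|_P$ for every positive integer $L$. Thus (A) holds. Part 1 now follows from the strong law of large numbers.

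For Part 2, let $g\in\mathcal G$ and $\tau>0$, and choose a continuous $u$ with $\int|g\rho-u|\,d\omega\le\tau$. The average of $|g\rho-u|$ over the nodes has expectation at most $\tau$. The average of $u$ tends to $\int u\,d\omega$ in probability. Since $\tau$ is arbitrary, $\int g\,dP_k\to\int g\,dP$ in probability.

By a diagonal argument, every subsequence has a further subsequence along which this convergence holds almost surely for all $g\in\mathcal G$. Along it, $f_k^*\to f^*$ almost surely by Theorem 2.1. This proves convergence in probability. ∎

**Remark 2.1.** Theorem 2.1 contains [5, Theorem 2.2]. Under the hypothesis of that theorem, $M(\omega)$ is an $R_0$ matrix with positive probability [5, Lemma 2.1]. Hence $M$ is stochastic $R_0$, and (B) holds. The last paragraph of the proof of Lemma 2.4 and Fatou's lemma give $f^\infty=\infty$. The condition $f^*<f^\infty$ is strictly weaker: for $n=1$, $M=0$ and $q=1$, we have $f^*=0$ and $f^\infty=1$.

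**Remark 2.2.** In the setting of [5], condition (B) also holds whenever $M$ is real analytic near $[0,1]^m$. Indeed, the zero set of $(Mv)_i$ is then either the whole cube or a closed null set. This includes every fixed or affine coefficient matrix.

## 3 SLCP with polynomial coefficients

In this section, we first prove an error bound under the condition

$$P\big(|F_i(x,\cdot)|\le s\big)\le C_0\Big(\frac s{\|F_i(x,\cdot)\|_P}\Big)^\alpha\qquad\text{for all }i,\ x\in R^n,\ s\ge1, \tag{3.1}$$

and then verify this condition for polynomials. Small-ball conditions of a related kind are used in statistical learning [10]. Condition (3.1) does not imply that $f$ is coercive or has a minimizer.

Let $\theta(t)=t^{-\alpha}$, except that $\theta(t)=t^{-1}\log t$ when $\phi$ is the FB function and $\alpha=1$. Put

$$R_k:=\varepsilon_k^{-2/(\alpha+2)},\qquad\delta_k:=\theta(R_k).$$

Thus $\delta_k=\varepsilon_k^{2\alpha/(\alpha+2)}$, with an additional logarithmic factor in the exceptional case. If $\varepsilon_k=0$, then $f^{(k)}=f$ by Lemma 2.3; we set $\delta_k=0$ and disregard such indices.

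**Lemma 3.1** *Assume (3.1) with $\alpha>0$, and let $\xi$ be feasible with $f(\xi)<\infty$. Define the following sets of rows, where $1\le j\le r$:*

* *$I_0$ contains the rows $i$ for which $(Mv^l)_i=0$ a.s. for all $l$;*
* *$I_j$ contains the rows $i$ for which $j$ is the first index such that $(Mv^j)_i$ is not a.s. zero;*
* *$J_j$ contains the rows $i$ for which $j$ is the first index such that $v_i^j\ne0$.*

*For $i\in I_j$, we have $(Mv^j)_i>0$ a.s. and $v_i^1=\dots=v_i^r=0$. For $i\in J_j$, we have $v_i^j>0$ and $i\in I_0$.*

**Proof:** Let $i\in I_j$. Then $\|F_i(tv^j,\cdot)\|_P\to\infty$ as $t\to\infty$. For every $s\ge1$, (3.1) gives

$$P\big((Mv^j)_i=0,\ |q_i|\le s\big)\le P\big(|F_i(tv^j,\cdot)|\le s\big)\to0.$$

Thus $(Mv^j)_i\ne0$ a.s., and $F_i(\xi,\cdot)$ is a.s. infinite. Since $f(\xi)<\infty$, its sign is a.s. positive and $\xi_i$ is finite. This proves the first assertion. The second follows from the first and the feasibility of $\xi$. ∎

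**Theorem 3.1** *Let $0<\alpha\le2$ for the "min" function, and $0<\alpha\le1$ for the FB function. Assume (3.1), $\mathbf EW^{2+\alpha}<\infty$ and $\varepsilon_k\to0$. Then there is a constant $C$ such that, for all large $k$,*

$$f_k^*\ge f^*-C\delta_k. \tag{3.2}$$

*Moreover, there is a $P$-null set $Z$, independent of the measures $P_k$, such that for all large $k$ with $P_k(Z)=0$,*

$$f_k^*\le f^*+C\varepsilon_k. \tag{3.3}$$

**Proof:** We begin with (3.3). By Lemma 2.2, choose a feasible $\xi$ with $f(\xi)=f^*$. By Lemma 3.1, outside a $P$-null set $Z$ we have

$$|\Phi_i(\xi,\omega)|=\begin{cases}|\phi(\xi_i,F_i(z,\omega))|&i\in I_0,\\ z_i&i\notin I_0.\end{cases}$$

The functions on the right are admissible and bounded by a multiple of $W$. If $P_k(Z)=0$, Lemmas 2.2 and 2.3 give $f_k^*\le f^{(k)}(\xi)\le f^*+C\varepsilon_k$.

Now suppose that (3.2) fails. Then, along a subsequence, there are $x^k\ge0$ with

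$$\big(f^*-f^{(k)}(x^k)\big)/\delta_k\to\infty. \tag{3.4}$$

We may assume that $x^k$ has the form (2.3). Let $\xi$ now denote its limit. Lemma 2.4 gives $f(\xi)\le f^*$, so Lemma 3.1 applies.

We take $k$ large and omit it from $x^k$, $t_j^k$, $R_k$, $\varepsilon_k$ and $\delta_k$. The letter $C$ denotes positive constants independent of $k$. We may assume $t_1>\dots>t_r\ge3$ and $R\ge3$. On $[3,\infty)$, the function $\theta(t)$ is decreasing and $t^2\theta(t)$ is nondecreasing. Also,

$$\varepsilon\le\delta,\qquad R^2\varepsilon^2=R^{-\alpha}\le\delta. \tag{3.5}$$

By (2.3) and Lemma 3.1,

$$\begin{aligned}
&|F_i(x,\cdot)|\le CW\ \text{ a.s.}&&(i\in I_0),\\
&x_i\le C,\quad|F_i(x,\cdot)|\le Ct_jW\ \text{ a.s.},\quad\|F_i(x,\cdot)\|_P\ge t_j/C&&(i\in I_j,\ j\ge1),\\
&x_i\ge t_j/C&&(i\in J_j).
\end{aligned} \tag{3.6}$$

*Step 1: the gain and the loss at each scale.* Put $h_i=|\Phi_i(x,\cdot)|$. For $i\notin I_0$, write

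$$h_i^2=(h_i\wedge x_i)^2+H_i^2,\qquad H_i:=\sqrt{(h_i^2-x_i^2)_+}.$$

The functions $h_i$, $h_i\wedge x_i$ and $H_i$ are admissible. For $1\le j\le r$, define

$$\lambda_j=\sum_{i\in I_j}\|H_i\|_P^2,\qquad\hat\lambda_j=\sum_{i\in I_j}\|H_i\|_{P_k}^2,$$

$$g_j=\sum_{i\in I_j}\mathbf E(x_i^2-h_i^2)_++\sum_{i\in J_j}\mathbf E\big(F_i(x,\cdot)^2-h_i^2\big).$$

We claim that

$$g_j\le C\theta(t_j). \tag{3.7}$$

For $i\in J_j$, use (3.6) and the second inequality in (2.2) with $\beta=\alpha$. The corresponding term is at most $Ct_j^{-\alpha}\mathbf EW^{2+\alpha}$.

For $i\in I_j$, choose a constant $A\ge1$ with $x_i\le A$. Use the first inequality in (2.2), with $\beta=3$ for the "min" function and $\beta=1$ for the FB function. By (3.1) and (3.6),

$$\mathbf E(x_i^2-h_i^2)_+\le A^2\sum_{l=0}^\infty2^{-(l-1)\beta}P\big(|F_i(x,\cdot)|\le2^lA\big)\le C\sum_{l=0}^\infty2^{-l\beta}\Big(1\wedge\frac{2^l}{t_j}\Big)^\alpha\le C\theta(t_j).$$

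This proves (3.7).

*Step 2: sending the leading scales to infinity.* For $0\le p\le r$, let

$$\xi^{(p)}=\Big(v^1,\dots,v^p;\ z^k+\sum_{j>p}t_jv^j\Big),\qquad V_p=f(\xi^{(p)}).$$

The $i$th coordinate of $\xi^{(p)}$ is $+\infty$ for $i\in J_1\cup\dots\cup J_p$, and is $x_i$ otherwise. Hence $\xi^{(p)}$ is feasible, and Lemma 2.2 gives

$$V_p\ge f^*\qquad(0\le p\le r). \tag{3.8}$$

We have $V_0=f(x)$. In passing from $\xi^{(j-1)}$ to $\xi^{(j)}$, the squared residual changes, a.s., from $h_i^2$ to $x_i^2$ for $i\in I_j$, and from $h_i^2$ to $F_i(x,\cdot)^2$ for $i\in J_j$. The other rows are a.s. unchanged. Therefore

$$V_p=V_r+\sum_{j>p}(\lambda_j-g_j).$$

Define correspondingly

$$\hat V_p=V_r+\sum_{j>p}(\hat\lambda_j-g_j).$$

Let $h$ be one of the functions $h_i$ with $i\in I_0$, or $h_i\wedge x_i$ with $i\notin I_0$. By (2.1) and (3.6), $h\le CW$ a.s. Lemma 2.3 then gives $\|h\|_{P_k}^2\ge\|h\|_P^2-C\varepsilon$. Summing over the rows, we obtain

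$$f^{(k)}(x)\ge f(x)+\sum_{j=1}^r(\hat\lambda_j-\lambda_j)-C\varepsilon=\hat V_0-C\varepsilon. \tag{3.9}$$

*Step 3: choosing $p$.* Let $p_0$ be the number of indices $j$ with $t_j>R$. Choose $p\in\{p_0,\dots,r\}$ to minimize $\hat V_p$. Since $\hat\lambda_j\ge0$, (3.7) gives

$$\hat V_0\ge\hat V_{p_0}-C\theta(R)\ge\hat V_p-C\delta. \tag{3.10}$$

For $p<l\le r$, the inequality $\hat V_p\le\hat V_l$ means that $\sum_{p<j\le l}(\hat\lambda_j-g_j)\le0$. Consequently,

$$\hat\lambda_l\le\sum_{p<j\le l}g_j\le C\theta(t_l).$$

For $i\in I_l$, we have $H_i\le Ct_lW$ a.s. Lemma 2.3 therefore gives $\sqrt{\lambda_l}\le\sqrt{\hat\lambda_l}+Ct_l\varepsilon$. Since $t_l\le R$, we find from (3.5) that

$$\lambda_l-\hat\lambda_l\le C\Big(\varepsilon\sqrt{t_l^2\theta(t_l)}+t_l^2\varepsilon^2\Big)\le C\big(R\varepsilon\sqrt\delta+R^2\varepsilon^2\big)\le C\delta.$$

Summing over $l>p$ gives $\hat V_p\ge V_p-C\delta$. Together with (3.8)–(3.10), this yields $f^{(k)}(x)\ge f^*-C\delta$, which contradicts (3.4). ∎

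To apply the theorem, we use two published inequalities.

* **Carbery–Wright inequality** [4, Theorem 8]. There is an absolute constant $c$ such that, for every log-concave probability measure $\mu$ on $R^m$, every polynomial $u$ of degree at most $d$, and every $s>0$,
$$\mu(|u|\le s)\le cd\,\big(s/\|u\|_{L^2(\mu)}\big)^{1/d}.$$

* **Vapnik–Chervonenkis relative deviation inequality** [2, Theorem 5.1]. Let $P_N$ be the empirical measure of $N$ independent observations from $P$. Suppose that $\mathcal A$ cuts out at most $\Pi(2N)$ subsets of any $2N$ points. For $s>0$, the event
$$P(A)-P_N(A)>s\sqrt{P(A)}\quad\text{for some }A\in\mathcal A$$
has probability at most $4\Pi(2N)e^{-Ns^2/4}$. The same bound holds when $P$ and $P_N$ are interchanged in this event.

**Corollary 3.1** *Let the entries of $M$ and $q$ be polynomials of degree at most $d$, where $d\ge1$. Suppose that $P$ has a density bounded by a constant multiple of a log-concave probability density. Then the hypotheses of Theorem 3.1 on the data hold with $\alpha=1/d$. For the Monte Carlo method with $N$ observations,*

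$$|f_N^*-f^*|=O\big(N^{-1/(2d+1)}\log N\big)\quad\text{almost surely}, \tag{3.11}$$

*where $\log N$ is replaced by $\log^2N$ if $d=1$ and $\phi$ is the FB function.*

**Proof:** Let $P\le K\mu$ with $\mu$ log-concave. Then $\|u\|_P\le\sqrt K\|u\|_{L^2(\mu)}$, so the Carbery–Wright inequality gives (3.1) with $\alpha=1/d$. Log-concave densities have exponential tails, and $W\le C(1+\|\omega\|)^d$. Hence $\mathbf E\exp(\kappa W^{1/d})<\infty$ for some $\kappa>0$, and all moments of $W$ are finite.

Each set in $\mathcal A$ is determined by at most two half-spaces in the variables $(M_{i1},\dots,M_{in},q_i)$. Thus $\Pi(2N)$ grows polynomially in $N$. Take $s^2$ to be a large multiple of $N^{-1}\log N$ in the relative deviation inequality. Since $\sqrt a-\sqrt b\le(a-b)/\sqrt a$ for $a>b\ge0$, the Borel–Cantelli lemma gives

$$\eta_N=O(N^{-1}\log N)\quad\text{almost surely}.$$

Let $L_N=(4\kappa^{-1}\log N)^d$. Then $P(W>L_N)=O(N^{-4})$, and Hölder's inequality gives $\|(W-L_N)_+\|_P=O(N^{-1})$. By the Borel–Cantelli lemma, almost surely all $N$ observations satisfy $W\le L_N$ when $N$ is large. Therefore

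$$\varepsilon_N^2=O\big(N^{-1}(\log N)^{2d+1}\big)\quad\text{almost surely}.$$

Almost surely no observation belongs to $Z$. Since $2\alpha/(\alpha+2)=2/(2d+1)$, Theorem 3.1 proves (3.11). ∎

The density assumption covers every bounded density on a cube. It also covers independent uniform, exponential and normal parameters, as in the affine refinery model of [5, Section 4].

The error bound also lets us recover solutions when $f^*=f^\infty$, provided only that a solution exists.

**Corollary 3.2** *Under the assumptions of Theorem 3.1, let $\tau_k>0$ satisfy $\tau_k\to0$ and $\delta_k/\tau_k\to0$. Let $x^k$ be a point of least norm in*

$$\{x\ge0\mid f^{(k)}(x)\le f_k^*+\tau_k\}.$$

*If $S\ne\emptyset$, then $\{x^k\}$ is bounded and all its accumulation points are least-norm elements of $S$. If $S=\emptyset$, then $\|x^k\|\to\infty$.*

**Proof:** The displayed set is nonempty and closed, so $x^k$ exists. By Theorem 2.1, every accumulation point lies in $S$. This proves the second assertion.

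If $x^*$ is a least-norm element of $S$, then Lemma 2.3 and (3.2) give

$$f^{(k)}(x^*)\le f^*+O(\varepsilon_k)\le f_k^*+O(\delta_k).$$

Hence $x^*$ eventually belongs to the displayed set, and $\|x^k\|\le\|x^*\|$. ∎

For instance, with Monte Carlo sampling, the tolerance $\tau_N=N^{-1/4}$ works almost surely for every affine problem in Corollary 3.1.

**Remark 3.1.** Theorem 3.1 also gives a deterministic quasi-Monte Carlo bound. Let the data be affine, let $\rho\equiv1$, and let the nodes lie in $(0,1)^m$. An affine function that is positive almost everywhere on the cube is positive in its interior, so $Z$ can be taken in the boundary of the cube. The sets in $\mathcal A$ are convex or have convex complements. Hence $\eta_k\le\Delta_k$, where $\Delta_k$ is the isotropic discrepancy [12]. For the "min" function, we obtain $|f_k^*-f^*|=O(\Delta_k^{1/3})$. For the FB function, there is an additional factor $\log(1/\Delta_k)$.

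## 4 A worst-case example

We now show that the exponent in (3.11) cannot be increased. In this section, $P$ is the uniform distribution on $[0,1]^m$, and $P_N$ gives weight $1/N$ to each of $N$ nodes.

The construction has one row whose residual is smaller when a certain variable is finite than when it is infinite. A chain of other rows makes this saving unprofitable under $P$. However, the last row of the chain is violated only on a set too small for the nodes to detect.

**Theorem 4.1** *Let $d\ge1$ be an integer, and let $1/(2d+1)<\gamma<1/2$. There are dimensions $m,n$, a polynomial matrix $M$ of degree $d$, and a constant vector $q$ such that, for both choices of $\phi$,*

$$f^*-f_N^*\ge N^{-\gamma} \tag{4.1}$$

*holds in each of the following senses.*

1. *It holds for all large $N$ when the nodes are the Halton points with indices $1,\dots,N$.*
2. *It holds with probability tending to one when every node is uniformly distributed and the first coordinates have discrepancy $O(N^{-1/2})$ in probability. This includes the Monte Carlo method.*

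**Proof:** *Step 1: the data.* For positive integers $c_1,c_2,\dots$, define

$$\sigma_0=0,\qquad\sigma_j=\sigma_{j-1}+\frac{1+2\sigma_{j-1}}{c_j}.$$

We choose $r$ and $c_1,\dots,c_r$ so that

$$\sigma_{r-1}<d<\sigma_r,\qquad\gamma c_r(d-\sigma_{r-1})>1. \tag{4.2}$$

To do so, first run the recursion with all $c_j$ equal to a large integer $c$. Let $r-1$ be the last index with $\sigma_{r-1}<d$. Then $\zeta:=d-\sigma_{r-1}$ satisfies $0<\zeta\le(2d+1)/c$. Now replace $c_r$ by the largest integer strictly below $(1+2\sigma_{r-1})/\zeta$. For large $c$, this integer is positive, $\sigma_r>d$, and

$$c_r\zeta\ge1+2\sigma_{r-1}-\zeta=2d+1-3\zeta>1/\gamma.$$

Thus (4.2) holds.

Put $m=\max_jc_j$, $n=2r+2$ and $T_j(\omega)=\omega_1+\dots+\omega_{c_j}$. Write

$$x=(a,y,s_1,\dots,s_r,w_1,\dots,w_r),\qquad s_0:=1.$$

Labeling each row by its complementary variable, define

$$F_a=s_r\omega_1^d,\qquad F_y=a-2,\qquad F_{s_j}=0,\qquad F_{w_j}=\Lambda\big(s_jT_j(\omega)-s_{j-1}\big), \tag{4.3}$$

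where $1\le j\le r$ and $\Lambda>0$ will be fixed below. The rows $F_{s_j}$ contribute no residual.

*Step 2: the bound $f^*\ge2$.* Let $x\ge0$, and put

$$\beta=1/\sigma_r,\qquad\kappa=\tfrac14(2m)^{-m},\qquad\lambda=\frac1\kappa\sum_{j=1}^r\mathbf E\big(s_jT_j-s_{j-1}\big)_-^2.$$

If $\omega_l\le(1\wedge(s_{j-1}/s_j))/(2m)$ for all $l\le c_j$, then $s_jT_j\le s_{j-1}/2$. Hence

$$\lambda\ge s_{j-1}^2\Big(1\wedge\frac{s_{j-1}}{s_j}\Big)^{c_j}\qquad(1\le j\le r). \tag{4.4}$$

The case $j=1$ shows that $\lambda>0$. We claim that

$$\lambda\ge(1+s_r)^{-\beta}. \tag{4.5}$$

This is clear if $\lambda\ge1$. If $\lambda<1$, we prove by induction that $s_j\ge\lambda^{-\sigma_j}$. The case $j=0$ is trivial. If $s_{j-1}\ge\lambda^{-\sigma_{j-1}}\ge1$, then (4.4) forces $s_j>s_{j-1}$ and

$$s_j^{c_j}\ge\frac{s_{j-1}^{c_j+2}}\lambda\ge\lambda^{-(c_j+2)\sigma_{j-1}-1}=\lambda^{-c_j\sigma_j}.$$

Taking $j=r$ proves (4.5).

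Let $\bar a=a\wedge2$. Since $d\beta<1$, the function $\omega_1^{-d\beta}$ is integrable. Monotonicity of $\phi$ and (2.2) give

$$\mathbf E\,\phi(a,s_r\omega_1^d)^2\ge\bar a^2-4\,\mathbf E\Big(1\wedge\frac2{s_r\omega_1^d}\Big)^\beta\ge\bar a^2-C_1(1+s_r)^{-\beta},$$

where $C_1$ depends only on $d$ and $\beta$. Choose $\Lambda$ with $\kappa\Lambda^2\ge C_1$. By (2.1) and (4.5),

$$f(x)\ge\bar a^2+(2-\bar a)^2+(\kappa\Lambda^2-C_1)(1+s_r)^{-\beta}\ge2.$$

*Step 3: a point with a smaller discrete residual.* By (4.2), we can choose $d'\in(\sigma_{r-1},d)$ with $\gamma c_r(d'-\sigma_{r-1})>1$. Set

$$a=1,\qquad w_1=\dots=w_r=0,\qquad s_j=N^{\gamma\sigma_j}\quad(j<r),\qquad s_r=N^{\gamma d'}.$$

Define

$$B_j=\{\omega\mid\omega_l\le s_{j-1}/s_j\text{ for all }l\le c_j\},\qquad u=(4s_r)^{-1/d}=4^{-1/d}N^{-\gamma d'/d}.$$

The definitions give

$$s_{j-1}^2P(B_j)=N^{-\gamma}\quad(j<r),\qquad P(B_r)=N^{-\gamma c_r(d'-\sigma_{r-1})}. \tag{4.6}$$

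Suppose for the moment that

$$P_N(B_j)\le P(B_j)\log N\quad(1\le j\le r),\qquad P_N(\omega_1\le u)\ge u/3. \tag{4.7}$$

For large $N$, we then have $P_N(B_r)<1/N$, so $B_r$ contains no node.

By (2.1), the squared residual of row $w_j$ vanishes outside $B_j$ and is at most $4\Lambda^2s_{j-1}^2$ on $B_j$. The squared residual of row $a$ is at most $1$ everywhere, and at most $1/4$ where $\omega_1\le u$. The squared residual of row $y$ tends to $1$ as $y\to\infty$. Therefore (4.6) and (4.7) give

$$f_N^*\le2-\frac u4+4\Lambda^2rN^{-\gamma}\log N.$$

Since $d'<d$, the right-hand side is at most $2-N^{-\gamma}$ for large $N$. Together with Step 2, this proves (4.1) under (4.7).

*Step 4: verification of (4.7).* In Part 2, $P_N(B_j)$ has expectation $P(B_j)$. By Markov's inequality, the first condition in (4.7) fails with probability at most $r/\log N$. The second holds with probability tending to one because $u\sqrt N\to\infty$.

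For Part 1, we use the divisibility property that keeps Halton points away from the origin; see [13]. Let $p_1=2,p_2,\dots,p_m$ be the first $m$ primes. The $l$th coordinate of the point with index $\ell$ is less than $p_l^{-\nu}$ exactly when $p_l^\nu$ divides $\ell$.

Given $0<\tau<1$, let $\nu_l\ge0$ be the largest integer with $p_l^{-\nu_l}>\tau$. Then $p_l^{-\nu_l}\le p_l\tau$. If the first $c_j$ coordinates of a point are at most $\tau$, its index is divisible by $\prod_{l\le c_j}p_l^{\nu_l}$. Taking $\tau=s_{j-1}/s_j$ gives

$$P_N(B_j)\le p_1\cdots p_m\,P(B_j).$$

Finally, choose $\nu$ with $u/2<2^{-\nu}\le u$. Counting the multiples of $2^\nu$ gives $P_N(\omega_1\le u)\ge u/2-1/N$. Thus (4.7) holds for all large $N$. ∎

For a concrete case, take $d=1$ and $(c_1,c_2,c_3)=(2,5,27)$. Then $\sigma_1=1/2$, $\sigma_2=9/10$ and $\sigma_3=271/270$. The resulting affine SLCP has $n=8$ and $m=27$, and satisfies (4.1) for every $\gamma\in(10/27,1/2)$.

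**Remark 4.1.** The same chain explains two features of Theorem 3.1. Keep only the variables $s_j,w_j$ and their rows in (4.3), with $\Lambda=1$, $r\ge2$ and all $c_j=1$. The data are affine, and choosing $s_1,\dots,s_r$ successively large shows that $f^*=0$. The proof of (4.5), applied to the first $r-1$ links, gives

$$f(x)\ge\kappa(1+s_{r-1})^{-1/\sigma_{r-1}},$$

where $\sigma_{r-1}$ can be made arbitrarily large by increasing $r$.

First, restricting the problem to a ball of radius $R$ causes an error of at least $\kappa(1+R)^{-1/\sigma_{r-1}}$. Balancing this truncation error against a uniform sampling error on the ball therefore does not yield an exponent independent of $n$.

Second, let $P_k$ be $P$ plus a mass $1/k$ at the origin. Then $\varepsilon_k=O(k^{-1/2})$, whereas $f^{(k)}(x)\ge f(x)+s_{r-1}^2/k$. It follows that $f_k^*\ge c\,k^{-1/(1+2\sigma_{r-1})}$ for some $c>0$. Hence the condition $P_k(Z)=0$ cannot be omitted from (3.3).

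## 5 Concluding remarks

We have shown that Monte Carlo and randomized quasi-Monte Carlo approximations recover the optimal ERM value of every square integrable SLCP. Under (A) or (B), boundedness of all asymptotically optimal sequences is equivalent to $f^*<f^\infty$. For polynomial data and the densities of Corollary 3.1, the critical Monte Carlo exponent over all dimensions is $1/(2d+1)$.

The results concern global optimal values. For an unbounded sequence of discrete solutions, we prove optimality of its generalized limits, from which (2.4) produces nearly optimal points; we do not assert that $f(x^k)\to f^*$. The constant in (3.2) comes from a compactness argument and is not explicit, and we have not optimized the logarithmic factors. The dimensions in Theorem 4.1 grow as $\gamma$ approaches $1/(2d+1)$, so the best exponent for fixed $m$ and $n$ remains open. For Halton points, we have proved a lower bound on the error but no matching upper bound in terms of $N$.
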